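# Efficient Use of Replicated Recalls for Estimating the Distribution of Episodically Consumed Foods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camirand Lemyre, Carroll and Delaigle (2022) estimated the distribution of usual intake from replicated dietary recalls with excess zeros, and proved asymptotic normality for known ordinary smooth errors. We show that their estimator is inefficient. For a smooth, increasing consumption probability, weighting each recall by a function of the same person's other recalls preserves the bias and divides the asymptotic variance by one plus a chi-square divergence. This factor exceeds one, and grows at least like the square root of the number of recalls. Under positivity and tail regularity conditions, we prove a matching information bound and find the exact minimax constant for uniform estimation on compact intervals over Hölder classes. For log transformed data and a sufficiently smooth latent density, the pointwise result extends to unknown error densities with an exponential moment.

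**Some Key Words:** Deconvolution; Efficiency; Excess zeros; Measurement error; Minimax constant; Replicates.

**Short title:** Efficient Deconvolution of Replicated Recalls

## 1 Introduction

Nutrition surveys ask each participant for a few reports of a single day's intake, although the quantity of interest is the long-term average, called usual intake. A report differs from that average by a large day-to-day error. For foods such as fish or alcohol, many reports are also exactly zero.

Without zeros this is a deconvolution problem, for which Carroll and Hall (1988) and Stefanski and Carroll (1990) introduced kernel estimators. Rates for distribution functions were studied by Fan (1991), Hall and Lahiri (2008) and Dattner et al. (2011, 2016). For uniform results, see Lounici and Nickl (2011) and Adusumilli et al. (2020). With $J$ replicates on each of $n$ people, the standard estimator pools all $nJ$ measurements. Delaigle et al. (2008) showed that it behaves, to first order, as if these came from $nJ$ different people, and that deterministic weights do not improve it.

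Tooze et al. (2006) and Kipnis et al. (2009) handled excess zeros with parametric models. Camirand Lemyre, Carroll and Delaigle (2022), henceforth CCD, left the latent distribution unspecified. Their main result, their Theorem 4.2, gives the bias and the limiting normal law of a pooled estimator at a fixed point. They ask about uniform rates in their Remark 4.3. For unknown errors, they prove a bound on one term of the estimation error.

We improve their theorem by using the information that pooling discards. A recall near a point $y$ is most informative when the person's latent value is also near $y$, and the other recalls indicate whether it is. Our estimator has the bias of the CCD estimator, with the variance divided by an explicit factor $R>1$ that satisfies $R\ge c\sqrt J$. Thus the attainable first-order accuracy does not depend on $n$ and $J$ only through $nJ$. We assume ordinary smooth errors, as CCD do, and a smooth link function. Under further positivity and regularity conditions, we show that the new variance is the smallest possible for that bias, and that the same information function determines the exact uniform minimax error among all estimators. We know of no earlier derivation of this information function for replicated deconvolution.

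Several of our tools come from elsewhere. Van Es (2011) used estimated weights to reduce variance in deconvolution with uniform errors and no replicates. Dattner et al. (2016) treated estimated deconvolution operators as Fourier multipliers. Our route to an exact uniform constant, through optimal recovery and a hypercube of alternatives, follows Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999).

Section 2 gives the model, Section 3 the estimators and Section 4 the theorems. The proofs are in the Supplementary Material that follows.

## 2 Model and data

We observe recalls $W_{ij}\ge0$ for $i\le n$ and $j\le J$. Individuals are independent, and individual $i$ has a latent value $X_i$ with unknown density $f_X$ and distribution function $F_X$. Given $X_i$, the recalls are independent and
$$\mathbb P(W_{ij}>0\mid X_i)=H(\beta_0+\beta_1X_i)=H_\beta(X_i),$$
where $H$ is a known distribution function and $\beta$ is unknown. A positive recall satisfies $\mathfrak h(W_{ij})=X_i+U_{ij}$, where $\mathfrak h:(0,\infty)\to\mathbb R$ is a known increasing bijection. The errors have a symmetric density $f_U$, and are independent of $X_i$ and of the indicators $D_{ij}=\mathbb I(W_{ij}>0)$.

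Usual intake is $T_i=E(W_{ij}\mid X_i)=H_\beta(X_i)\mu(X_i)$, where $\mu=\mathfrak h^{-1}*f_U$. If $\mu$ is finite and $b_1>0$, then $H_b\mu$ increases continuously from $0$ to $\infty$. Write $x_b(t)$ for its inverse. Our target is
$$F_T(t)=F_X\{x_\beta(t)\},\qquad t>0 .$$

Put $Y_{ij}=\mathfrak h(W_{ij})$ if $D_{ij}=1$, and $Y_{ij}=\circ$, an extra symbol, otherwise. Let $Z_{ij}=(Y_{il})_{l\ne j}$. Integrals over $\mathbb R\cup\{\circ\}$ and its powers use Lebesgue measure plus a unit mass at $\circ$ in each coordinate. Under parameter $b$ and given $X_i=x$, the densities of $Y_{ij}$ and $Z_{ij}$ are
$$q_b(v|x)=H_b(x)f_U(v-x),\quad q_b(\circ|x)=1-H_b(x),\quad Q_b(z|x)=\prod_{l=1}^{J-1}q_b(z_l|x).$$
We omit the subscript when $b=\beta$. With $g=f_XH_\beta$, define for real $w$
$$p(w)=(g*f_U)(w),\qquad p(w,z)=\int g(x)f_U(w-x)Q(z|x)\,dx .$$

## 3 Methodology

### 3.1 Basic calculations

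Write $\phi_a(u)=\int e^{iux}a(x)\,dx$ and $\phi_U=\phi_{f_U}$. Fix an even $C^\infty$ function $\vartheta$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Convolve a function $a$ with the function whose Fourier transform is $\vartheta(2^{-j}u)/\phi_U(u)$, and let $\mathcal Da$ be the limit as $j\to\infty$. If $a$ and enough of its derivatives are bounded, the limit exists and $f_U*\mathcal Da=a$; see Lemma A.1. For Laplace errors with scale $\sigma$, $\mathcal Da=a-\sigma^2a''$.

Let $\omega$ be a smooth weight, bounded away from zero and infinity and with bounded derivatives. Put $M(x)=\int\omega(z)Q(z|x)\,dz$. Conditioning on $X_i$ gives
$$E\{D_{ij}\,\omega(Z_{ij})\,\mathcal D(a/M)(Y_{ij})\}=\int a\,g. \tag{3.1}$$
The right side does not involve $\omega$, so we may choose $\omega$ to minimise the variance.

To estimate $F_X(y)$, we take $a$ close to $\mathbb I_{(y,\infty)}/H_\beta$. Let $K$ be a kernel and $K_h=K(\cdot/h)/h$. Let $\chi\in C^\infty$ equal 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$, and put $\rho_{y,b}=\chi(\cdot-y)/H_b$. We consider two choices:
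$$\text{(I)}\ \ a_{y,b}=K_h*(\rho_{y,b}\mathbb I_{(y,\infty)}),\qquad \text{(II)}\ \ a_{y,b}=\rho_{y,b}\cdot(K_h*\mathbb I_{(y,\infty)}).$$
In both cases set
$$F_h(y)=1-\int a_{y,\beta}\,g .$$
Under (I), $F_h(y)=1-\int_y^\infty(K_h*g)/H_\beta$ is exactly the mean of the CCD estimator computed with the true $\beta$. Choice (II) smooths $f_X$ instead of $g$.

We shall see that the leading variance in (3.1) is proportional to $\int\omega^2p(y,\cdot)/\{\int\omega\, Q(\cdot|y)\}^2$. By the Cauchy–Schwarz inequality, the best weight is $Q(z|y)/p(y,z)$. We therefore define
$$s(y)=\int\frac{Q(z|y)^2}{p(y,z)}\,dz,\qquad I(y)=JH_\beta(y)^2s(y),\qquad R(y)=p(y)s(y), \tag{3.2}$$
where $0/0=0$ and the value $\infty$ is allowed.

### 3.2 When $f_U$ is known

The first $n_0=\lceil n/\log n\rceil$ individuals form a pilot sample. With $e_0(x)=(1,x)^Te^{-x^2}$, let $\hat\beta$ minimise $|G_n(b)|$ over the parameter set $\mathcal B$, where
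$$G_n(b)=\frac1{n_0}\sum_{i\le n_0}D_{i1}\{D_{i2}\,\mathcal De_0(Y_{i1})-\mathcal D(e_0H_b)(Y_{i1})\}.$$

Put $\lambda=1/\log n$ and $\eta=\exp(-\sqrt{\log n})$. For real $v,v'$, let $k_\eta(v,v')$ be the $N(0,\eta^2)$ density at $v-v'$. Set $k_\eta(\circ,\circ)=1$, and $k_\eta=0$ in the remaining cases. Define
$$\hat p(y,z)=\frac1{n_0}\sum_{i\le n_0}k_\eta(y,Y_{i1})\prod_{l=1}^{J-1}k_\eta(z_l,Y_{i,l+1}),\qquad \hat Q(z|y)=\prod_{l=1}^{J-1}\int k_\eta(z_l,v)q_{\hat\beta}(v|y)\,dv,$$
$$\hat\omega_y(z)=\lambda+\frac{\hat Q(z|y)}{\lambda+\hat p(y,z)},\qquad \hat M_y(x)=\int\hat\omega_y(z)Q_{\hat\beta}(z|x)\,dz .$$
Following (3.1), take
$$\psi_y(w,z)=\hat\omega_y(z)\,\mathcal D(a_{y,\hat\beta}/\hat M_y)(w),\qquad \hat F_X(y)=1-\frac1{(n-n_0)J}\sum_{i>n_0}\sum_{j=1}^JD_{ij}\psi_y(Y_{ij},Z_{ij}).$$
Our estimator is $\hat F_T(t)=\hat F_X\{\hat y(t)\}$, where $\hat y(t)$ is $x_{\hat\beta}(t)$ rounded to the nearest multiple of $1/n$.

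### 3.3 When $f_U$ is unknown

Here we take $\mathfrak h=\log$. Among pilot individuals with $D_{i1}D_{i2}=1$, let $\hat\phi_-(u)$ be the average of $\cos\{u(Y_{i1}-Y_{i2})\}$ and let $\hat c$ be the average of $\exp(Y_{i1}-Y_{i2})$. As in Delaigle et al. (2008) and CCD, put $\hat\phi_U=|\hat\phi_-|^{1/2}$.

For a small $\kappa>0$, let $\Omega$ be the power of two nearest to $h^{-1-\kappa}$. We make three replacements in Section 3.2:

- $\mu(x)$ becomes $\hat c^{1/2}e^x$;
- $f_U$ becomes the function $\hat f_U$ with Fourier transform $\vartheta(u/\Omega)\hat\phi_U(u)$;
- $\mathcal D$ becomes the convolution operator $\hat{\mathcal D}$ with multiplier $\vartheta(u/\Omega)/\hat\phi_U(u)$.

The resulting estimator is $\tilde F_T$. We set it to zero if any step is undefined.

## 4 Theory

### 4.1 Cases considered in the theory

Like CCD, we treat ordinary smooth errors, $\beta_1>0$ and fixed $J$. Our results are asymptotic, and we do not study finite-sample performance.

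Write $\|\varphi\|_{(a)}^2=(2\pi)^{-1}\int|u|^{2a}|\phi_\varphi(u)|^2du$. For $r>1$, $k=\lceil r\rceil-1$ and an interval $\mathcal O$, put
$$[\varphi]_{r,\mathcal O}=\sup_{x\ne x'\in\mathcal O}\frac{|\varphi^{(k)}(x)-\varphi^{(k)}(x')|}{|x-x'|^{r-k}},\qquad[\varphi]_r=[\varphi]_{r,\mathbb R}.$$

### 4.2 Theory when $f_U$ is known

**Assumption A**

(A1) $\phi_U$ is positive and continuously differentiable. For some $\alpha>1$ and $c_U>0$, we have $|u|^\alpha\phi_U(u)\to1/c_U$ and $\phi_U'(u)=O(|u|^{-\alpha-1})$ as $|u|\to\infty$.

(A2) $K$ is real and even, $\phi_K(0)=1$, and $\phi_K$ is $C^2$ with compact support.

(A3) $H$ has bounded derivatives of all orders, $H'>0$, and $xH'(x)$ is bounded. The function $\mu$ is finite.

(A4) $J\ge2$, and $\beta$ lies in a known compact convex set $\mathcal B\subset\mathbb R\times(0,\infty)$.

(A5) $n^{-1/3}\le h\le n^{-\epsilon_0}$ for some $\epsilon_0>0$.

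We ask more of $H$ than CCD do, although the logistic and probit links both qualify. We also restrict the parameter set to positive slopes and take $h$ polynomially small. On the other hand, we need none of their moment conditions, smoothness conditions on $g$, or identifiability condition.

**Theorem 4.1.** *Let Assumption A hold, let $t>0$ and put $y=x_\beta(t)$. Suppose that $f_X$ is bounded near $y$ and that $p(y)>0$.*

*(i) For either choice (I) or (II),*
$$\hat F_T(t)-F_T(t)=F_h(y)-F_X(y)+n^{-1/2}h^{1/2-\alpha}\xi_n, \tag{4.1}$$
*where $\xi_n$ converges in distribution to $N(0,V)$, with $V=c_U^2\|K\|_{(\alpha-1)}^2/I(y)$.*

*(ii) Let $\sigma^2=c_U^2\|K\|^2_{(\alpha-1)}p(y)/\{JH_\beta(y)^2\}$, the variance in Theorem 4.2 of CCD. Then*
$$V=\sigma^2/R(y),\qquad R(y)>1,\qquad R(y)\ge c\sqrt J,$$
*where $c>0$ does not depend on $J$.*

The quantity $R(y)-1$ is the chi-square divergence of the law of $Z_{ij}$ given $X_i=y$ from its law given $Y_{ij}=y$. Under (I), the deterministic term in (4.1) is the bias of the CCD estimator with $\beta$ known. The variance therefore falls with no change of kernel, bandwidth or bias.

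For the lower bounds we use one more condition. Laplace errors and their finite scale mixtures satisfy it.

**Assumption B**

The density $f_U$ is positive, and is $C^\infty$ away from the origin. For each $l$, $f_U^{(l)}/f_U$ is bounded on $\{|u|\ge1\}$.

**Theorem 4.2.** *Let Assumptions A and B hold, with $\beta$ known. Let $\check F_n$ be any statistic whose mean is $F_h(y)$ for every latent density. At each $f_X$ that is bounded away from zero near $y$,*
$$\liminf_{n\to\infty}\,nh^{2\alpha-1}\operatorname{var}(\check F_n)\ge c_U^2\|K\|_{(\alpha-1)}^2/I(y).$$

We next remove the restriction on the mean. Fix $r>1$, $L>0$, $c_0>0$ and a compact interval $\mathcal C\subset(0,\infty)$ of positive length. Let $\mathcal O$ be a compact interval whose interior contains $x_b(\mathcal C)$ for all $b\in\mathcal B$. Let $\mathcal N$ be an $L^1$-open subset of the densities, such as a small ball or the set of all densities. Assume that
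$$\mathcal F=\{f_X\in\mathcal N:\ [F_X]_{r,\mathcal O}<L,\ \min_{\mathcal O}f_X>c_0\}$$
is not empty. Let $I_*$ be the infimum of $I\{x_\beta(t)\}$ over $f_X\in\mathcal F$, $\beta\in\mathcal B$ and $t\in\mathcal C$. With $d=2r+2\alpha-1$, define
$$A=\sup\{\varphi(0):\varphi\text{ real Schwartz},\ [\varphi]_r\le1,\ \|\varphi\|_{(1-\alpha)}\le1\},$$
$$h_n=\Big(\frac{2c_U^2\log n}{d\,L^2I_*\,n}\Big)^{1/d},\qquad\delta_n=ALh_n^r .$$
The proofs show that $A$ and $I_*$ are positive and finite.

**Theorem 4.3.** *Assume (A1), (A3), (A4) and Assumption B, and let $\epsilon\in(0,1)$.*

*(i) There is a kernel for which our estimator, with choice (II) and $h=h_n$, satisfies*
$$\sup_{\mathcal F\times\mathcal B}\mathbb P\Big\{\sup_{\mathcal C}|\hat F_T-F_T|>(1+\epsilon)\delta_n\Big\}\to0 .$$

*(ii) With the infimum taken over all estimators,*
$$\inf_{\check F}\sup_{\mathcal F\times\mathcal B}\mathbb P\Big\{\sup_{\mathcal C}|\check F-F_T|\ge(1-\epsilon)\delta_n\Big\}\to1 .$$

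For these classes and for convergence in probability, this gives a sharp answer to the question in Remark 4.3 of CCD. Their condition that $g^{(m)}$ be Lipschitz corresponds to $r=m+2$. Our uniform rate is then $(\log n/n)^{(m+2)/(2m+2\alpha+3)}$, compared with their pointwise rate $n^{-(m+1)/(2m+2\alpha+1)}$. The better exponent comes simply from a kernel of higher order, as in ordinary deconvolution. The new feature is the constant, into which the replicates enter through $I_*$. The bandwidth $h_n$ depends on the class, so the result is not adaptive.

### 4.3 Theory when $f_U$ is unknown

**Assumption C**

(C1) $\mathfrak h=\log$ and $E(e^{2U_{11}})<\infty$.

(C2) $[F_X]_r<\infty$ for some $r>\alpha+1$.

(C3) $nh^{4\alpha+1}\ge n^{\epsilon_1}$ for some $\epsilon_1>0$.

Under (C2), a bandwidth of order $n^{-1/(2r+2\alpha-1)}$ satisfies (C3).

**Theorem 4.4.** *Let the conditions of Theorem 4.1 and Assumption C hold. For all sufficiently small $\kappa>0$, depending only on $\alpha$, $r$ and $\epsilon_1$, expansion (4.1) holds for $\tilde F_T(t)$ with the same $V$.*

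Under these conditions, estimating $\beta$, $f_U$ and $\mu$ together has no first-order cost.

## Supplementary Material

### A Preliminary lemmas

Fix an integer $N>\alpha$. The letters $C$ and $c$ denote positive constants that may change from line to line. In this section $y$ ranges over a compact interval. Bounds are uniform in $y$ and $\beta$ and, in the setting of Theorem 4.3, in $f_X\in\mathcal F$. A sequence of functions is *slow* if, for each fixed $l\ge0$, its derivatives of order $l$ are bounded by $n^{o(1)}$.

Fix $0<\gamma<\min(1,\alpha-1)$. By (A1) and Fourier inversion, $f_U$ is bounded and $\gamma$-Hölder. So are $p$ and $Q$ in their real arguments. We use Carlson's inequality,
$$\|a\|_1^2\le C\|\phi_a\|_2\|\phi_a'\|_2. \tag{A.1}$$
Put $\vartheta_0=\vartheta$, and $\vartheta_j=\vartheta(2^{-j}\cdot)-\vartheta(2^{1-j}\cdot)$ for $j\ge1$.

**Lemma A.1.** *If $\|a\|_{C^N}<\infty$, then $\mathcal Da$ exists and $f_U*\mathcal Da=a$. For $0<h\le1$,*
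$$\|\mathcal Da\|_\infty\le C\big(\|a\|_\infty+h^{1-\alpha}\|a'\|_\infty+h^{N-\alpha}\|a^{(N)}\|_\infty\big).$$

*Proof.* Write $\mathcal Da=\sum_{j\ge0}k_j*a$, where $k_j$ has transform $\vartheta_j/\phi_U$. By (A1) and (A.1), $k_0\in L^1$, and for $j\ge1$ the function with transform $\vartheta_j(u)/\{u^l\phi_U(u)\}$ has $L^1$ norm at most $C2^{j(\alpha-l)}$. Hence $\|k_j*a\|_\infty\le C2^{j(\alpha-l)}\|a^{(l)}\|_\infty$. Sum these bounds, using $l=1$ when $2^j\le1/h$ and $l=N$ otherwise. Convolving the partial sums with $f_U$ gives an approximate identity applied to $a$, so $f_U*\mathcal Da=a$. ∎

Define
$$\mathcal K_h(v)=\frac1\pi\int_h^\infty\frac{h^\alpha\phi_K(u)}{u\,\phi_U(u/h)}\sin(uv)\,du .$$
The factor multiplying the sine has bounded support, is $O(u^{\alpha-1})$, has derivative $O(u^{\alpha-2})$, and tends to $c_Uu^{\alpha-1}\phi_K(u)$. Integration by parts and Plancherel's theorem give
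$$|\mathcal K_h(v)|\le\frac C{1+|v|},\qquad\|\mathcal K_h'\|_2\le C,\qquad\|\mathcal K_h\|_2^2\to v_K:=c_U^2\|K\|^2_{(\alpha-1)}. \tag{A.2}$$

**Lemma A.2.** *Let $a=\rho_1\cdot K_h*(\rho_2\mathbb I_{(y,\infty)})$. Then*
$$\sup_w\Big|\mathcal Da(w)-\rho_1(y)\rho_2(y)h^{-\alpha}\mathcal K_h\Big(\frac{w-y}h\Big)\Big|\le Ch^{1-\alpha}\|\rho_1\|_{C^N}\|\rho_2\|_{C^1}.$$

*Proof.* Take $y=0$ and both norms equal to one. Put $S_h=K_h*\mathbb I_{(0,\infty)}$. The function $v=\{\rho_2-\rho_2(0)\}\mathbb I_{(0,\infty)}$ is bounded and Lipschitz, and
$$e:=a-\rho_1(0)\rho_2(0)S_h=\rho_1\cdot(K_h*v)+\rho_2(0)\{\rho_1-\rho_1(0)\}S_h .$$
By (A2), $|K^{(l)}(x)|\le C_l/(1+x^2)$. Thus, for $l\ge1$,
$$|(K_h*v)^{(l)}|\le Ch^{1-l},\qquad|S_h^{(l)}|\le Ch^{-l},\qquad|xS_h^{(l)}(x)|\le Ch^{1-l}.$$
It follows that $\|e\|_\infty\le C$ and $\|e^{(l)}\|_\infty\le Ch^{1-l}$ for $1\le l\le N$. Lemma A.1 gives $\|\mathcal De\|_\infty\le Ch^{1-\alpha}$.

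Since $S_h-1/2$ is odd and $S_h'=K_h$,
$$\mathcal DS_h(w)=\frac12+\frac1\pi\int_0^\infty\frac{\phi_K(hu)}{\phi_U(u)}\,\frac{\sin(uw)}u\,du .$$
The part over $[0,1]$ is uniformly bounded, because the first ratio is $1+O(u)$ there. The part over $[1,\infty)$ equals $h^{-\alpha}\mathcal K_h(w/h)$. ∎

**Lemma A.3.** *Let $M_y(x)=\int\hat\omega_y(z)Q(z|x)\,dz$. With probability tending to one:*

*(a) $|\hat\beta-\beta|+|\hat y(t)-x_\beta(t)|\le n^{-1/2+o(1)}$, uniformly for $t$ in a compact subset of $(0,\infty)$;*

*(b) $\sup|\hat p-p|+\sup|\hat Q-Q|\le\lambda^3$;*

*(c) $\hat\omega_y$, $M_y$ and $1/\hat M_y$ are slow, and $\|\hat M_y-M_y\|_\infty\le n^{-1/2+o(1)}$.*

*Proof.* (a) The mean of $G_n(b)$ is $G(b)=\int e_0(H_\beta-H_b)g$, and
$$(\beta-b)^TG(b)=\int e^{-x^2}\{\beta_0-b_0+(\beta_1-b_1)x\}\{H_\beta(x)-H_b(x)\}g(x)\,dx .$$
The integrand is nonnegative. Restrict the integral to a compact interval on which $g$ has positive mass, taking $\mathcal O$ in the setting of Theorem 4.3. Since $H'$ is bounded below on compact sets, the result is at least $c|b-\beta|^2$. Hence $|G(b)|\ge c|b-\beta|$.

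By Lemma A.1, the summands of $G_n$ are bounded and uniformly Lipschitz in $b$. Therefore $E\sup_{\mathcal B}|G_n-G|\le Cn_0^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). As $|G(\hat\beta)|\le2\sup|G_n-G|$, the bound on $\hat\beta$ follows.

By (A3) and (A4), $\|H_b-H_\beta\|_\infty\le C|b-\beta|$. Suppose that $x=x_b(t)>x'=x_\beta(t)$. Then $\mu(x)\ge\mu(x')$, so $H_b(x)\le H_\beta(x')$ and
$$c(x-x')\le H_\beta(x)-H_\beta(x')\le H_\beta(x)-H_b(x)\le C|b-\beta| .$$
The case $x<x'$ is symmetric.

(b) The smoothing errors are $O(\eta^\gamma)$. Fourier inversion of the Gaussian kernel gives $E\sup|\hat p-E\hat p|\le C\eta^{-J}n_0^{-1/2}$. The effect of $\hat\beta$ on $\hat Q$ is controlled by (a).

(c) The Gaussian kernel is slow, and hence so are $\hat p$, $\hat Q$ and $\hat\omega_y$ as functions of $z$. The function $\hat M_y(x)$ is a finite sum, over patterns of zeros, of a polynomial in $H_{\hat\beta}(x)$ times the mean of $\hat\omega_y$ at real coordinates $x+U_l$. It is thus slow, and the same argument applies to $M_y$. Finally, $\hat M_y\ge\lambda$ and $|\hat M_y-M_y|\le C\lambda^{-1}\|H_{\hat\beta}-H_\beta\|_\infty$. ∎

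When analysing our estimator, we condition from now on on a pilot sample satisfying (a)–(c). Since $\|a_{y,\hat\beta}-a_{y,\beta}\|_\infty\le C|\hat\beta-\beta|$,
$$E\hat F_X(y)=1-\int g\,a_{y,\hat\beta}M_y/\hat M_y=F_h(y)+O(n^{-1/2+o(1)}). \tag{A.3}$$

Put $\omega_y=Q(\cdot|y)/\{\lambda+p(y,\cdot)\}$ and $s_\lambda(y)=\int\omega_yQ(\cdot|y)$. Then $s_\lambda\uparrow s$ as $\lambda\downarrow0$. The atom $z=(\circ,\dots,\circ)$ shows that $s_\lambda\ge c$, and so $I_*>0$. For a generic individual outside the pilot sample, write
$$\Psi_y=h^{\alpha-1/2}J^{-1}\sum_jD_j\psi_y(Y_j,Z_j).$$

**Lemma A.4.** *We have $|\Psi_y|\le n^{o(1)}h^{-1/2}$, and $E(\Psi_{y'}-\Psi_y)^2\to0$ uniformly for $|y'-y|\le h\lambda^2$. Moreover,*
$$\frac{v_K}{JH_\beta(y)^2s(y)}-o(1)\le\operatorname{var}\Psi_y\le\frac{v_K}{JH_\beta(y)^2s_\lambda(y)}+o(1).$$

*Proof.* Apply Lemma A.2 with $(\rho_1,\rho_2)=(1/\hat M_y,\rho_{y,\hat\beta})$ under (I), and with $(\rho_{y,\hat\beta}/\hat M_y,1)$ under (II). This gives
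$$h^{\alpha-1/2}\psi_y(w,z)=\frac{\hat\omega_y(z)}{H_{\hat\beta}(y)\hat M_y(y)}\,h^{-1/2}\mathcal K_h\Big(\frac{w-y}h\Big)+O(n^{o(1)}h^{1/2}), \tag{A.4}$$
and the first claim follows. We compare (A.4) with
$$\zeta_y(w,z)=\frac{\omega_y(z)}{H_\beta(y)s_\lambda(y)}\,h^{-1/2}\mathcal K_h\Big(\frac{w-y}h\Big),\qquad\zeta_{y,j}=D_j\zeta_y(Y_j,Z_j).$$
We have $\omega_y\le C/\lambda$ and $\int|p(w,z)-p(y,z)|\,dz\le C|w-y|^\gamma$. By (A.2),
$$E\zeta_{y,j}^2=\|\mathcal K_h\|_2^2\,\frac{\int\omega_y^2\,p(y,\cdot)}{H_\beta(y)^2s_\lambda(y)^2}+O(\lambda^{-2}h^\gamma).$$
The integral in the numerator is at most $s_\lambda$, because $\omega_yp\le Q$. It is at least $s_\lambda^2/s$, by Cauchy–Schwarz.

Also, $\sup_xE|\mathcal K_h\{(x+U-y)/h\}|\le Ch\log(1/h)$. By conditional independence, both $(E\zeta_{y,j})^2$ and $E|\zeta_{y,j}\zeta_{y,j'}|$, for $j\ne j'$, are $O(\lambda^{-2}h\log^2h)=o(1)$. Hence $J^{-1}\sum_j\zeta_{y,j}$ satisfies the stated variance bounds.

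It remains to show that $\Psi_{y'}-J^{-1}\sum_j\zeta_{y,j}\to0$ in mean square. The function $\omega_y(z)$ is $\gamma$-Hölder in $(y,z)$ with constant $C\lambda^{-2}$. Together with Lemma A.3, this yields
$$\|\hat\omega_{y'}-\omega_y\|_\infty+|\hat M_{y'}(y')-s_\lambda(y)|+|H_{\hat\beta}(y')-H_\beta(y)|=O(\lambda).$$
So the weight in (A.4) at $y'$ equals the weight in $\zeta_y$ times $1+O(\lambda)$, plus $O(\lambda)$. Since $E\zeta_{y,j}^2$ and $p$ are bounded, changing the weight costs $O(\lambda)$ in $L^2$. By (A.2), moving the centre of $\mathcal K_h$ from $y'$ to $y$ costs $O(\lambda^{-1}\lambda^2)$. ∎

### B Proof of Theorem 4.1

(i) For either choice of $a$, $|F_h'|\le C(1+|K_h|*f_X)$, which is uniformly bounded near $y$. By (A.3) and Lemma A.3(a), the conditional mean of $\hat F_T(t)$ is $F_h(y)+O(n^{-1/2+o(1)})$. By (A5), the remainder is $o(n^{-1/2}h^{1/2-\alpha})$.

Condition (A5) also gives $|\hat y(t)-y|\le h\lambda^2$ for large $n$. Lemma A.4 then shows that $\operatorname{var}\Psi_{\hat y(t)}\to V$ and $|\Psi_{\hat y(t)}|=o(n^{1/2})$. Since $n-n_0\sim n$, Lindeberg's theorem gives the limit conditionally on the pilot sample, and hence unconditionally. If $V=0$, Chebyshev's inequality gives the same conclusion.

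(ii) The identity $V=\sigma^2/R$ follows from (3.2). Let $\pi(x)=g(x)f_U(y-x)/p(y)$, a probability density, and let $\bar Q=\int Q(\cdot|x)\pi(x)\,dx$. Then $R=\int Q(\cdot|y)^2/\bar Q\ge1$, with equality only if $\bar Q=Q(\cdot|y)$.

In the case of equality, the marginals of the first coordinate give $(H_\beta\pi)*f_U=H_\beta(y)f_U(\cdot-y)$. As $\phi_U$ has no zeros, $H_\beta(x)\pi(x)\,dx$ would be a point mass, which is impossible. So $R>1$.

Put $\delta=(J-1)^{-1/2}$. Let $\mathcal E$ be the set of $z$ whose proportion of real coordinates is within $\delta$ of $H_\beta(y)$. Chebyshev's inequality gives
$$Q(\mathcal E|y)\ge\tfrac34,\qquad Q(\mathcal E|x)\le\min\big[1,\,4\delta^2/\{H_\beta(x)-H_\beta(y)\}^2\big].$$
The density $\pi$ does not depend on $J$ and is bounded near $y$, and $H_\beta'>0$. Integration therefore gives $\bar Q(\mathcal E)\le C\delta$. By Cauchy–Schwarz, $R\ge Q(\mathcal E|y)^2/\bar Q(\mathcal E)\ge c\sqrt J$. ∎

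### C The information bound

Let $\mathcal V$ be the set of $N$th derivatives of real $C_c^\infty$ functions. Let $\mathcal V_0$ be the set of real functions with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$. Each member of $\mathcal V_0$ is the $N$th derivative of a Schwartz function. It is therefore a limit of members of $\mathcal V$ in all the norms $\|\cdot\|_{(a)}$, $a\ge1-\alpha$, simultaneously.

The density of one individual's data is $P(\mathbf v)=\int f_X(x)\prod_{l\le J}q(v_l|x)\,dx$. Under Assumption B, $q(v|x)/q(v|x')$ is bounded uniformly in $v$, for $x,x'$ in a compact set. So if $f_X\ge c$ on an interval, then for $y$ in a compact set
$$P(\mathbf v)\ge c\prod_{l\le J}q(v_l|y),\qquad p(y,z)\ge cQ(z|y). \tag{C.1}$$
In particular $I$ is finite and, by dominated convergence, continuous.

**Lemma C.1.** *Suppose that $f_X\ge c$ near $y_0$. For $\varphi\in\mathcal V$, put*
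$$\Delta_y(\mathbf v)=\int\varphi'\Big(\frac{x-y}h\Big)\prod_{l\le J}q(v_l|x)\,dx .$$
*If $h\to0$, $y,y'\to y_0$ and $|y-y'|/h\to\infty$, then*
$$h^{-2\alpha-1}\int\frac{\Delta_y^2}P\to\frac{I(y_0)\|\varphi\|_{(1-\alpha)}^2}{c_U^2},\qquad h^{-2\alpha-1}\int\frac{\Delta_y\Delta_{y'}}P\to0 .$$

*Proof.* Put $\gamma_h=\varphi'(\cdot/h)*f_U$ and
$$\Delta_y^0(\mathbf v)=H_\beta(y)\sum_{l\in\mathcal S}\gamma_h(v_l-y)\,Q(\mathbf v_{-l}|y),\qquad\mathcal S=\{l:v_l\in[y-2,y+2]\}.$$

*Step 1: $\int(\Delta_y-\Delta_y^0)^2/P=o(h^{2\alpha+1})$.* Fix the set $\mathcal S$, of size $j$ say, and fix the coordinates outside it. Put
$$\Xi(x)=H_\beta(x)^j\prod_{l\notin\mathcal S}q(v_l|x),\qquad\rho(x)=\Xi(y+x)/\Xi(y).$$
By Assumption B, each derivative of $\rho$ is bounded on $[-1,1]$, uniformly in the fixed coordinates. By (C.1), $P\ge c\,\Xi(y)$. The integral of $\Xi(y)$ over the coordinates outside $\mathcal S$ is at most one. It therefore suffices to show that, uniformly in $\rho$, the function
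$$\int\varphi'(x/h)\rho(x)\prod_{l\le j}f_U(w_l-x)\,dx-\sum_{l\le j}\gamma_h(w_l)\prod_{l'\ne l}f_U(w_{l'}) \tag{C.2}$$
has squared norm $o(h^{2\alpha+1})$ in $L^2(\mathbb R^j)$.

Let $\Phi=\phi_{\varphi'}$ and $\Phi_h(v)=\int\varphi'(x)\rho(hx)e^{ivx}dx$. Then $\|\Phi_h-\Phi\|_\infty\le Ch$, and $N$ integrations by parts give
$$|\Phi_h(v)|+|\Phi(v)|\le C\min\{1,(h+|v|)^N\}.$$
For $j=0$, (C.2) equals $h\Phi_h(0)=O(h^{N+1})$, which is enough. For $j\ge1$, its Fourier transform is
$$h\Big\{\Phi_h\Big(h\sum_lu_l\Big)-\sum_l\Phi(hu_l)\Big\}\prod_l\phi_U(u_l).$$
By symmetry, we need only integrate its squared modulus over the region where $|u_1|$ is largest. Substitute $v=hu_1$ and divide by $h^{2\alpha+1}$. On that region the integrand becomes
$$\Big|\Phi_h\Big(v+h\sum_{l\ge2}u_l\Big)-\Phi(v)-\sum_{l\ge2}\Phi(hu_l)\Big|^2\,h^{-2\alpha}\phi_U(v/h)^2\prod_{l\ge2}\phi_U(u_l)^2 .$$
Since $\Phi(0)=0$, this tends to zero for $v\ne0$. Since $h^{-\alpha}\phi_U(v/h)\le C(h+|v|)^{-\alpha}$ and $N>\alpha$, it is at most $C(1+|v|)^{-2\alpha}\prod_{l\ge2}\phi_U(u_l)^2$. Dominated convergence completes Step 1.

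*Step 2.* By Plancherel's theorem and dominated convergence, $h^{-\alpha}\gamma_h(h\,\cdot)$ converges in $L^2$ to a function $\Gamma$ with $\|\Gamma\|_2=\|\varphi\|_{(1-\alpha)}/c_U$. By (C.1), the linear map
$$\Gamma\mapsto H_\beta(y)\sum_{l\in\mathcal S}h^{-1/2}\Gamma\Big(\frac{v_l-y}h\Big)Q(\mathbf v_{-l}|y) \tag{C.3}$$
is bounded from $L^2(\mathbb R)$ to $L^2(1/P)$, uniformly in $h$ and $y$. We may thus replace $h^{-\alpha-1/2}\Delta_y$ by (C.3). In computing the limits, we may also assume that $\Gamma$ is bounded with compact support.

Expand the inner products. By (C.1), terms with different indices $l$ are $O(h^{-1}h^2)$. Terms with the same index and centres $y,y'$ eventually vanish, because the supports are disjoint. Each of the $J$ terms with the same index and the same centre equals
$$H_\beta(y)^2\iint\Gamma(v)^2\frac{Q(z|y)^2}{p(y+hv,z)}\,dz\,dv .$$
By dominated convergence, this tends to $H_\beta(y_0)^2s(y_0)\|\Gamma\|_2^2$. ∎

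**Proof of Theorem 4.2.** Fix a nonzero $\varphi\in\mathcal V$. For small $h$ and $\theta$, $f_X+\theta\varphi'\{(\cdot-y)/h\}$ is a density, and its data density is $P+\theta\Delta_y$. This perturbation changes $F_h(y)$ by $\theta\partial_h$, where
$$\partial_h=-h\int(a_{y,\beta}H_\beta)(y+hv)\,\varphi'(v)\,dv=h\Big\{\int K\varphi+o(1)\Big\}.$$
Here we used the fact that $(a_{y,\beta}H_\beta)(y+hv)\to\int_{-\infty}^vK$ boundedly. By Cauchy–Schwarz,
$$\theta^2\partial_h^2\le\operatorname{var}(\check F_n)\Big\{\Big(1+\theta^2\int\Delta_y^2/P\Big)^n-1\Big\}.$$
Let $\theta\to0$ with $n$ fixed, and then apply Lemma C.1. We obtain
$$\liminf nh^{2\alpha-1}\operatorname{var}(\check F_n)\ge\frac{c_U^2(\int K\varphi)^2}{I(y)\|\varphi\|^2_{(1-\alpha)}} .$$
This inequality extends to $\varphi\in\mathcal V_0$. By Plancherel's theorem, the supremum of $(\int K\varphi)^2/\|\varphi\|^2_{(1-\alpha)}$ over $\mathcal V_0$ is $\|K\|^2_{(\alpha-1)}$. ∎

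### D Proof of Theorem 4.3

Let $\mathcal W$ be the space of real functions with Fourier transform in $C_c^\infty$. Let $\mathcal W_1$ consist of those $K\in\mathcal W$ with $\int K=1$ and $\int x^lK(x)\,dx=0$ for $1\le l\le k$. Put
$$B(K)=\sup\Big\{\Big|\int K\varphi-\varphi(0)\Big|:[\varphi]_r\le1\Big\}.$$
We need the following form of the duality of optimal recovery.

**Lemma D.1.** *We have $A=\inf_{K\in\mathcal W_1}\{B(K)+\|K\|_{(\alpha-1)}\}\in(0,\infty)$. The infimum may be restricted to even $K$, and the supremum defining $A$ may be restricted to $\mathcal V$.*

*Proof.* Call the infimum $A'$. By convexity, symmetrising $K$ does not increase the objective. Clearly $A>0$, and Cauchy–Schwarz gives $A\le A'<\infty$.

Let $\Sigma$ be the set of $\varphi$ with $[\varphi]_r\le1$ and $\varphi^{(l)}(0)=0$ for $l\le k$. It is convex, it is compact in $C^k_{\rm loc}$, and its members satisfy $|\varphi(x)|\le|x|^r$. For $K\in\mathcal W_1$, $B(K)=\max_\Sigma(-\int K\varphi)$.

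The function $\|K\|_{(\alpha-1)}-\int K\varphi$ is convex in $K$, and affine and continuous in $\varphi\in\Sigma$. By the minimax theorem (K. Fan, 1953), the maximum and infimum can be exchanged. So there is $\varphi_0\in\Sigma$ with
$$\Upsilon(K):=\|K\|_{(\alpha-1)}-\int K\varphi_0\ge A'\qquad\text{for all }K\in\mathcal W_1 .$$

The moments of orders $0,\dots,k$ map $\mathcal W$ onto $\mathbb R^{k+1}$. The infimum of $\Upsilon$ at given moments is a convex function that is never $+\infty$ and is finite at $(1,0,\dots,0)$. It is thus finite everywhere, and has a subgradient at that point. Hence some polynomial $\pi_0$ of degree at most $k$ satisfies
$$\Upsilon(K)\ge A'+\int K\pi_0-\pi_0(0)\qquad\text{for all }K\in\mathcal W.$$
Put $\varphi=\varphi_0+\pi_0$, so that $[\varphi]_r\le1$. Taking $K=0$ gives $\varphi(0)\ge A'$. Taking large multiples of $\pm K$ gives $|\int K\varphi|\le\|K\|_{(\alpha-1)}$. As $\mathcal W$ is dense in the Schwartz space, the Riesz representation theorem shows that the Fourier transform of $\varphi$ is a function and that $\|\varphi\|_{(1-\alpha)}\le1$.

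Convolve $\varphi$ with a narrow Gaussian density. This preserves both constraints, changes $\varphi(0)$ arbitrarily little, and makes $\|\varphi\|_{(k+2)}$ finite. The norm $\|\cdot\|_{(1-\alpha)}+\|\cdot\|_{(k+2)}$ dominates the $C^{k+1}$ norm. In that norm we can approximate the mollified function by members of $\mathcal V_0$, and hence of $\mathcal V$. After multiplication by a factor close to one, this shows that the supremum over $\mathcal V$ is at least $A'$. ∎

Below, $h=h_n$, which satisfies (A5) because $d>3$. Its definition gives
$$nL^2h^d\sim2c_U^2\log(1/h)/I_* . \tag{D.1}$$

**Upper bound.** Choose an even $K\in\mathcal W_1$ with $B(K)+\|K\|_{(\alpha-1)}<(1+\epsilon)A$. Since $K$ is a Schwartz function, $F_h=K_h*F_X+o(h^r)$ uniformly.

Extend $F_X$ from $\mathcal O$ to $\mathbb R$ by keeping its $k$th derivative constant on each side. The extension has seminorm at most $L$ and uniformly polynomial growth. Substituting it for $F_X$ changes $K_h*F_X$ by $o(h^r)$ on compact subsets of the interior of $\mathcal O$. On such sets, therefore, $|F_h-F_X|\le Lh^r\{B(K)+o(1)\}$.

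The densities in $\mathcal F$ are uniformly bounded on $\mathcal O$, and $n^{-1/2+o(1)}=o(h^r)$. By (A.3) and Lemma A.3(a), the conditional bias of $\hat F_T$ on $\mathcal C$ is at most $Lh^r\{B(K)+o(1)\}$.

By (C.1),
$$0\le s(y)-s_\lambda(y)\le C\int Q(z|y)\frac\lambda{\lambda+cQ(z|y)}\,dz .$$
This tends to zero uniformly, because the densities $Q_b(\cdot|y)$ have bounded ratios for $(b,y)\in\mathcal B\times\mathcal O$.

Put $\mathbb G(y)=n^{1/2}h^{\alpha-1/2}\{\hat F_X(y)-E\hat F_X(y)\}$. By Lemma A.4, its variance on $x_\beta(\mathcal C)$ is at most $v_K/I_*+o(1)$, and its independent summands are bounded by $n^{-1/3+o(1)}$. Take a grid of mesh $h\lambda^2/2$ in $x_\beta(\mathcal C)$. It has $h^{-1+o(1)}$ points, so Bernstein's inequality gives
$$\max_{\rm grid}|\mathbb G|\le\{1+o_{\mathbb P}(1)\}\{2v_K\log(1/h)/I_*\}^{1/2}.$$

As $t$ varies, $\hat y(t)$ takes $O(n)$ values, each within $h\lambda^2$ of a grid point. By Lemma A.4, the corresponding increments of $\mathbb G$ have variance $o(1)$. A second use of Bernstein's inequality bounds all of them by $o_{\mathbb P}(\sqrt{\log n})$. By (D.1), the stochastic error of $\hat F_T$ is thus at most $Lh^r\{\|K\|_{(\alpha-1)}+o_{\mathbb P}(1)\}$. Adding the bias proves (i).

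**Lower bound.** Fix $\theta\in(0,1)$ with $\theta^2>1-\epsilon$. Choose $f_X\in\mathcal F$, $\beta\in\mathcal B$ and an interior point $y_0$ of $x_\beta(\mathcal C)$ with $I(y_0)<I_*/\theta$.

We may assume that $F_X^{(k)}$ is constant on some interval $[y_0-\delta,y_0+\delta]$. To arrange this, compose $f_X^{(k-1)}$ on $\mathcal O$ with the 1-Lipschitz map
$$x\mapsto y_0+\operatorname{sign}(x-y_0)(|x-y_0|-\delta)_+ .$$
Keep the lower derivatives at $y_0$, leave $f_X$ unchanged outside $\mathcal O$, and renormalise. As $\delta\to0$, the ratio of the new density to the old tends uniformly to one, and the seminorm grows by a factor of at most $1+o(1)$. So membership of $\mathcal F$ and the inequality for $I(y_0)$ persist for small $\delta$.

By Lemma D.1, choose $\varphi\in\mathcal V$ with $[\varphi]_r\le1$, $\|\varphi\|_{(1-\alpha)}\le1$ and $\varphi(0)\ge\theta A$. Put $m_n=\lfloor1/(h\log^2n)\rfloor$ and $y_j=y_0+jh\log n$ for $1\le j\le m_n$. For $\sigma\in\{-1,1\}^{m_n}$, define
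$$F_\sigma=F_X+\theta Lh^r\sum_j\sigma_j\varphi\Big(\frac{\cdot-y_j}h\Big).$$

For large $n$ the bumps have disjoint supports, which shrink to $y_0$. Consider the Hölder quotient of $F_\sigma^{(k)}$ at two points of $\mathcal O$.

- If neither point lies in a bump, the quotient is at most $[F_X]_{r,\mathcal O}<L$.
- If both lie in $[y_0-\delta,y_0+\delta]$ and only one bump is involved, it is at most $\theta L$.
- In every other case their distance is at least $h\log n/2$, and the quotient is $o(1)$.

Also, the ratio of $F_\sigma'$ to $f_X$ tends uniformly to one. Hence $F_\sigma'\in\mathcal F$ for large $n$, and the data densities satisfy $P_\sigma/P\to1$ uniformly.

Changing the sign of $\sigma_j$ gives the log likelihood ratio $\Lambda_j=\sum_i\log(1+\xi_{ij})$, where
$$\xi_{ij}=-2\sigma_j\theta Lh^{r-1}(\Delta_{y_j}/P_\sigma)(Y_{i1},\dots,Y_{iJ}).$$
Under $P_\sigma$ the $\xi_{ij}$ are centred, and $|\xi_{ij}|\le Ch^r$ by (C.1). By Lemma C.1 and (D.1), uniformly in $\sigma$ and $j$,
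$$nE\xi_{ij}^2\sim8\tau\log m_n,\qquad\tau=\theta^2\|\varphi\|^2_{(1-\alpha)}I(y_0)/I_*\in(0,1).$$
The same lemma shows that correlations for different $j$ tend uniformly to zero. Expanding the logarithm, the $\Lambda_j$ have means $-\{4\tau+o(1)\}\log m_n$, variances $\{8\tau+o(1)\}\log m_n$ and correlations $o(1)$.

We use the following case of Proposition 2.1 of Chernozhukov et al. (2017). Suppose that $n\ge4$ i.i.d. centred vectors in $\mathbb R^m$, $m\ge3$, have coordinates with unit variance that are bounded by $B$. Then their normalised sum, and the Gaussian vector with the same covariance, assign to each rectangle probabilities that differ by at most $C\{B^2\log^7(mn)/n\}^{1/6}$.

Here $B^2/n\le Ch^{2r}$, so this difference tends to zero. By Slepian's inequality, comparing with an equicorrelated vector, the maximum of the standardised Gaussian vector is at least $\{1-o_{\mathbb P}(1)\}\sqrt{2\log m_n}$. Consequently, uniformly in $\sigma$,
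$$\max_j\Lambda_j\ge\{4\sqrt\tau-4\tau-o_{\mathbb P}(1)\}\log m_n ,$$
which tends to infinity in probability.

Give $\sigma$ the uniform prior. A sign vector for which $\max_j\Lambda_j\ge x$ has posterior probability at most $e^{-x}$. So for any rule $\hat\sigma$ and any $x>0$,
$$\mathbb P(\hat\sigma=\sigma)\le\mathbb P(\max_j\Lambda_j<x)+e^{-x}=o(1)+e^{-x}.$$
Since $x$ is arbitrary, the probability of recovering $\sigma$ tends to zero, uniformly over all rules.

Finally, let $t_j\in\mathcal C$ solve $x_\beta(t_j)=y_j$. If $\sup_{\mathcal C}|\check F-F_T|<\theta^2\delta_n$, then $\check F(t_j)-F_X(y_j)$ has sign $\sigma_j$ for every $j$. The prior average of the probability of this event therefore tends to zero, which proves (ii). ∎

### E Proof of Theorem 4.4

By (A5), (C2) and (C3), for small $\kappa$ there is $c>0$ such that
$$n^{-1/2}\Omega^{2\alpha+1/2}=O(n^{-c}),\qquad1+\Omega^{2\alpha+1/2-r}=O(n^{-c}h^{1/2-\alpha}). \tag{E.1}$$

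*The estimated operators.* Given the indicators, the differences used in $\hat\phi_-$ are independent copies of $U_{11}-U_{12}$. They have exponential moments, and their number is of order $n_0$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use $\sup|\hat\phi_-''|=O_{\mathbb P}(1)$ between grid points. With probability tending to one, $\hat\phi_--\phi_U^2$ and its derivative are then bounded by $n^{-1/2+o(1)}$ on $[-2\Omega,2\Omega]$. We work on this event.

By (A1) and (E.1), the functions $\varepsilon_\pm=(\hat\phi_U/\phi_U)^{\pm1}-1$ satisfy
$$|\varepsilon_\pm(u)|+|\varepsilon_\pm'(u)|\le n^{-1/2+o(1)}(1+|u|)^{2\alpha},\qquad|u|\le2\Omega .$$
For $2^j\le\Omega$, let $E_j^\pm$ have Fourier transform $\vartheta_j\varepsilon_\pm$, and put $E^\pm=\sum_jE_j^\pm$. By (A.1),
$$\|E_j^\pm\|_1\le n^{-1/2+o(1)}2^{j(2\alpha+1/2)},\qquad\|E^\pm\|_1\le n^{-c+o(1)}. \tag{E.2}$$
If $\Pi$ has transform $\vartheta(\cdot/\Omega)$, then
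$$\hat f_U=(\Pi+E^+)*f_U,\qquad\hat{\mathcal D}a=(\Pi+E^-)*\mathcal Da .$$

For $j\ge1$, let $\Theta_j$ have transform $\vartheta(2^{-j-1}\cdot)-\vartheta(2^{2-j}\cdot)$. Then $E_j^\pm=E_j^\pm*\Theta_j$, and all moments of $\Theta_j$ vanish. Taylor's formula gives $\|\Theta_j*a\|_\infty\le C_l2^{-jl}\|a^{(l)}\|_\infty$ and $\|\Pi*a-a\|_\infty\le C_l\Omega^{-l}\|a^{(l)}\|_\infty$. Thus, for slow $a$,
$$\|\Pi*a-a\|_\infty+\|E^\pm*a\|_\infty\le n^{-1/2+o(1)}. \tag{E.3}$$

*The pilot quantities.* By (E.3), the replacements in Section 3.3 change $G_n$ and $\hat Q$ uniformly by $n^{-1/2+o(1)}$. Since $\|\hat f_U\|_1\le C$, the functions $\hat Q$, $\hat\omega_y$ and $\hat M_y$ remain slow. Also $\hat\omega_y\ge\lambda/2$. Applying (E.3) one coordinate at a time gives $\|\hat M_y-M_y\|_\infty\le n^{-1/2+o(1)}$, so $1/\hat M_y$ is slow.

By (C1), $\hat c^{1/2}=E(e^{U_{11}})+O_{\mathbb P}(n_0^{-1/2})$. The derivative of $\log(H_b\mu)$ is at least one, so this error moves $\hat y(t)$ by $O_{\mathbb P}(n_0^{-1/2})$. Hence Lemma A.3 still holds.

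*The variance.* Put $e=a_{y,\hat\beta}/\hat M_y$. Then $\|e^{(l)}\|_\infty\le n^{o(1)}h^{-l}$ for each $l$. Since $\Omega h$ grows polynomially, $\|\Pi*e-e\|_{C^N}=O(n^{-1})$. Therefore
$$\hat{\mathcal D}e=\mathcal De+E^-*\mathcal De+O(n^{-1}).$$
By Lemma A.2, (E.2) and Young's inequality, $h^{\alpha-1/2}E^-*\mathcal De$ is the sum of a function with $L^2$ norm at most $n^{-c+o(1)}$ and a function with supremum at most $n^{-c+o(1)}$. It is also $O(h^{-1/2})$ uniformly. As $\hat\omega_y\le C/\lambda$ and $p$ is bounded, Lemma A.4 still holds.

*The mean.* Up to a negligible term, the conditional mean in (A.3) changes by $-\int gM_y\,(E^-*e)$. Write $e=\rho_1\cdot K_h*(\rho_2\mathbb I_{(y,\infty)})$, as in the proof of Lemma A.4. Split $\rho_2$ into $\vartheta(\cdot-y)\rho_2$ and the remainder. This gives $e=e_1+e_2$, where $\|e_1\|_1+\|e_1'\|_1\le n^{o(1)}$ and $e_2$ is slow.

By (E.3), $e_2$ contributes at most $n^{-1/2+o(1)}$. By (E.2), so does $E_0^-*e_1$. For $j\ge1$, (C2) and the vanishing moments of $\Theta_j$ give
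$$\Big|\int gM_y\,(E_j^-*e_1)\Big|\le\|\Theta_j*(gM_y)\|_\infty\,\|E_j^-\|_1\,\|\Theta_j*e_1\|_1\le n^{-1/2+o(1)}\,2^{-j(r-1)}\,2^{j(2\alpha+1/2)}\,2^{-j}.$$
Summing over $2^j\le\Omega$ gives at most $n^{-1/2+o(1)}(1+\Omega^{2\alpha+1/2-r})$. By (E.1), this is $o(n^{-1/2}h^{1/2-\alpha})$. The proof of Theorem 4.1(i) now applies to $\tilde F_T$. ∎
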